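# Nonparametric Regression at Almost Every Point: The Exact Price of Matching the Ideal Local Bandwidth, and the Best Exponent for Confidence Bands

Claude

*Autonomous unpublished manuscript*

Local choice of bandwidth and the construction of confidence bands are considered for a curve observed in Gaussian white noise of known level. If a guarantee is required at every point, a data-driven bandwidth must lose a factor $\log n$ against the ideal local bandwidth, and confidence intervals cannot adapt to smoothness. This article determines how much of each obstruction remains at almost every point. The ideal risk at a point is taken to be the best balance of variance against the squared error of local polynomial approximation. A bandwidth rule is given whose mean squared error, for every bounded curve and every $n$, is within a factor $C+t$ of the ideal risk outside a set of measure exponentially small in $t$. The smallest factor that can be guaranteed at almost every point of every bounded curve is shown to be asymptotically $2\log\log n$. The exact constant is found for every power loss. For powers below 2 it is determined by the detection boundary for sparse normal mixtures. For curves in a known Hölder ball of order $\beta$, a band is constructed that covers the curve on sets increasing to full measure. At a point of pointwise smoothness $\alpha\ge\beta$ its width is at most $n^{-\gamma/(2\gamma+1)}$, up to logarithms, where $\gamma$ is the harmonic mean of $\alpha$ and $\beta$. When $\alpha$ exceeds $\beta$ but not the order of the kernel, this exponent cannot be improved, even if only average coverage is required. The constant and the exponent are the same for equally spaced Gaussian regression with curves of smoothness above 1/2.

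KEY WORDS: Kernel smoothing; Law of the iterated logarithm; Lepski's method; Oracle inequality.

## 1. INTRODUCTION

The bias of a kernel smoother has to be assessed for two purposes. One is to suit the bandwidth to the shape of the curve near each point, and the other is to attach confidence intervals to the estimate. Härdle and Bowman (1988) treated both by the bootstrap, using a pilot estimate of the second derivative. For a fixed, twice continuously differentiable curve, their local bandwidth is asymptotically as good as the best in a range of order $n^{-1/5}$. They identified estimation of bias as the main obstacle, and left open whether local adaptation is of benefit to confidence intervals.

When the smoothness is unknown, later theory is largely negative. Lepski (1990) and Brown and Low (1996a) showed that adaptation at a given point costs a logarithmic factor. The pointwise oracle inequalities of Goldenshluger and Nemirovski (1997), Lepski, Mammen, and Spokoiny (1997), and Lepski and Spokoiny (1997) accordingly carry such a factor. It can be removed from minimax rates if the loss is averaged over the whole interval or over a large enough neighborhood (Cai 1999; Cai and Low 2005). Those results do not compare the risk at a point with the ideal risk at the same point.

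For confidence intervals, Low (1997) showed that coverage over a Hölder ball fixes the order of the length, however smooth the curve may be. One response is to exclude curves that are not self-similar (Giné and Nickl 2010), and Patschkowski and Rohde (2019) obtained locally adaptive bands in this way. Another is to give up coverage at a small proportion of points (Hall and Horowitz 2013). Cai, Low, and Ma (2014) showed that a band can then adapt to global smoothness of up to twice the assumed order.

The negative results place a well-disguised feature at the point of interest. This article asks at how many points a single curve can do so, and what can be achieved at the others. We work with the following model.

*Condition 1.* The data are $dY(x)=m(x)\,dx+n^{-1/2}dW(x)$ $(0\le x\le1)$, where $W$ is standard Brownian motion and $m$ is a bounded Borel function.

To avoid boundary effects, $m$ is estimated on $\mathcal X=[\eta,1-\eta)$, where $\eta\le\frac14$ is a power of 2. Procedures may be randomized and are jointly measurable in $x$ and the data. Lebesgue measure is written $|\cdot|$.

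*Condition 2.* An integer $r\ge0$ is fixed. The kernel $K$ vanishes outside $[-1,1]$. On that interval it is the polynomial of degree at most $r$ such that $\int KP=P(0)$ for all polynomials $P$ of degree at most $r$.

We call $r+1$ the order of the kernel. The choice $r=1$ gives the uniform kernel. For $0<h\le\eta$ put

$$\hat m_h(x)=\frac1h\int K\Big(\frac{y-x}{h}\Big)dY(y),\qquad m_h(x)=E\hat m_h(x),\qquad \sigma_h^2=\operatorname{var}\hat m_h(x)=\frac{K(0)}{nh}.$$

Condition 2 implies that $\hat m_g(x)-\hat m_h(x)$ has variance $\sigma_g^2-\sigma_h^2$ for $g\le h$. Local smoothness is measured by

$$\omega(x,h)=\inf_{\deg P\le r}\ \sup_{|y-x|\le h}|m(y)-P(y)|.$$

With $C_K=1+\int|K|$, the bias satisfies

$$|m_g(x)-m(x)|\le C_K\,\omega(x,h)\qquad(g\le h).\tag{1}$$

Following Goldenshluger and Nemirovski (1997), we take as the benchmark the *ideal risk*

$$R_n(x)=\inf_{0<h\le\eta}\{\omega(x,h)^2+\sigma_h^2\}.$$

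If $r=1$, $m''$ is continuous, and $m''(x)\neq0$, this has the familiar order $|m''(x)|^{2/5}n^{-4/5}$.

Section 2 describes the bandwidth rule and its finite-sample behavior. Section 3 finds the exact price of local adaptation at almost every point, and Section 4 treats confidence bands. Section 5 discusses the scope of the results. Proofs are in the Appendix.

## 2. POOLING EVIDENCE OF BIAS

A comparison of $\hat m_h(x)$ with a smoother estimate at the same point must use a high threshold, since a false alarm at a small bandwidth is costly. A feature that stays below this threshold is missed. If such features occupy an appreciable part of an interval, however, they can be detected collectively. The rule therefore has two stages. The first pools evidence over neighboring points to choose a pilot bandwidth, and the second examines $x$ alone, with thresholds measured from that pilot.

Fix $q>0$ and a positive integer $M$, and let $\mathcal H=\{\eta2^{-i/M}:i=0,1,\ldots\}$. Throughout, $I$ denotes a half-open dyadic subinterval of $\mathcal X$ of length at most $\eta$. For $h\in\mathcal H$ with $h<|I|$, and for $u=0,1,2,\ldots$, put

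$$Z_{I,h}(x)=\frac{\hat m_h(x)-\hat m_{|I|}(x)}{(\sigma_h^2-\sigma_{|I|}^2)^{1/2}},\qquad S_{I,h,u}^2=\frac1h\int_I(|Z_{I,h}(x)|-u)_+^2\,dx .$$

Let $N=|I|/h$ and $\kappa_u(\theta)=E(|\xi+\theta|-u)_+^2$, where $\xi$ is standard normal. For pure noise, $S^2_{I,h,u}$ has mean $N\kappa_u(0)$. The evidence of bias on $I$ is summarized by

$$T_I=\sup_{h,u}\big[S_{I,h,u}-\{N\kappa_u(0)\}^{1/2}-\log N-u\big]_+ .$$

*Stage 1.* Let $\hat I(x)$ minimize $T_I+\log_2(1/|I|)$ over the intervals containing $x$, with ties resolved in favor of the longest. Put $H=|\hat I(x)|$.

*Stage 2.* Start from $\hat m_H(x)$. Run through the bandwidths $h\le H$ of $\mathcal H$ in decreasing order, each time moving the current value to the nearest point of the interval

$$J_h=\big[\hat m_h(x)\pm\sigma_h\{q\log(H/h)\}^{1/2}\big].$$

Almost surely only finitely many moves are made. The final value $\tilde m(x)$ lies in the range of the continuous function $h\mapsto\hat m_h(x)$, so it is a kernel estimate with a data-driven local bandwidth.

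Stage 2 is a version of the methods of Lepski (1990) and Goldenshluger and Nemirovski (1997). Spokoiny (1998) chose windows by tests of fit. Thresholded sums of squares were used for testing by Fan (1996) and Spokoiny (1996), and additive scale penalties by Dümbgen and Spokoiny (2001).

For $p>0$ the risk at $x$ is measured by

$$\mathcal R_p(x;\tilde m)=\{E|\tilde m(x)-m(x)|^p\}^{2/p},$$

so $\mathcal R_2$ is the mean squared error. Define the continuous increasing function

$$c(p)=\begin{cases}2p/(1+p), & 0<p\le\frac12,\\[2pt] \{(2/p)^{1/2}-\frac12\}^{-1}, & \frac12\le p\le2,\\[2pt] p, & p\ge2.\end{cases}$$

*Theorem 1.* Let $p>0$ and $c>c(p)$. There are $q$, $M$, and $C$, depending only on $p$, $c$, and $r$, with the following property. Under Conditions 1 and 2, for every $n$ and every $m$, there is a measurable function $\lambda\ge0$ such that

$$\mathcal R_p(x;\tilde m)\le\inf_{0<h\le\eta}\big[C\omega(x,h)^2+\{C+\lambda(x)\}\sigma_h^2\big]\quad(x\in\mathcal X),\qquad \int_{\mathcal X}e^{\lambda(x)/c}dx\le C .$$

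Thus the logarithm in the usual pointwise inequality is replaced by a function with a bounded exponential moment. Markov's inequality gives the following corollary.

*Corollary 1.* In Theorem 1, for every $t>0$, we have $\mathcal R_p(x;\tilde m)\le(C+t)R_n(x)$ outside a set of measure at most $Ce^{-t/c}$.

In particular, at 99% of the points of any bounded curve, the mean squared error is within a constant factor of the ideal risk at the same point. The constant depends on neither the curve nor $n$.

## 3. LOCAL ADAPTIVE SMOOTHING

The exceptional set in Corollary 1 changes with $n$, and a fixed point may fall into it infinitely often. The next theorem gives the exact effect of this.

*Theorem 2.* Assume Conditions 1 and 2, and let $p>0$.

(a) There is a sequence of estimators $\tilde m_n$ such that, for every $m$,

$$\limsup_{n\to\infty}\frac{\mathcal R_p(x;\tilde m_n)}{R_n(x)\log\log n}\le c(p)\qquad\text{for almost every }x\in\mathcal X.$$

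(b) For every sequence of estimators and every $c<c(p)$, there is a curve $m$, Hölder continuous of order $\frac34$, for which this upper limit is at least $c$ at almost every $x\in\mathcal X$.

For mean squared error the price is therefore $2\log\log n$. Part (b) concerns one fixed curve and applies to all estimators, whether or not they are of kernel type. It also shows that no estimator satisfies Theorem 1 with $c<c(p)$, since the proof of part (a) would then give an upper limit of at most $c$.

The form of $c(p)$ can be understood as follows. Suppose that a window is $N$ times as wide as the bumps it may contain. Under $p$th power loss, an estimator that is to do well on an empty window must ignore a single bump of height below $(p\log N)^{1/2}$ standard errors. Bumps of this height escape collective detection when they fill a proportion of the window of up to about $N^{-p/c(p)}$. For $p<2$ this is the detection boundary of Ingster (1997; see also Donoho and Jin 2004). A typical point meets such bumps infinitely often when the proportion is about $1/\log n$, and then $p\log N$ is about $c(p)\log\log n$.

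The same constant holds for the design used by Härdle and Bowman.

*Condition 3.* The data are $Y_i=m(x_i)+\varepsilon_i$ $(i=1,\ldots,n)$, where $x_i=(i-\frac12)/n$ and the $\varepsilon_i$ are independent standard normal. The curve $m$ is Hölder continuous of some order greater than $\frac12$.

*Corollary 2.* Under Conditions 2 and 3,

$$\inf_{\{\tilde m_n\}}\ \sup_m\ \operatorname*{ess\,sup}_{x\in\mathcal X}\ \limsup_{n\to\infty}\frac{\mathcal R_p(x;\tilde m_n)}{R_n(x)\log\log n}=c(p).$$

## 4. CONFIDENCE BANDS

A confidence statement needs a prior limit on roughness, because sufficiently rapid oscillations cannot be detected. Let $0<\beta\le r+1$ and $L>0$ be known, and let $l$ be the largest integer below $\beta$. Write $\Sigma(\beta,L)$ for the class of curves on $[0,1]$ with $|m^{(l)}(x)-m^{(l)}(y)|\le L|x-y|^{\beta-l}$. These satisfy $\omega(x,h)\le Lh^\beta$.

We say that $m$ has *smoothness $\alpha$ at $x$* if $\omega(x,h)=O(h^\alpha)$ as $h\to0$. The question is how much narrower a band can be at such a point.

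The construction rests on the fact that, at almost every point, the bias is at most a logarithmic multiple of its root mean square over neighboring points. The root mean square can be bounded from the data, as in the confidence balls of Li (1989).

Consider triples $(I,h,g)$, where $h$ and $g$ are powers of 2 with $n^{-2}\le g<h\le|I|$ and $h\ge n^{-1}$. Let $\tau=C_0(\log n)^{1/2}$, where $C_0$ is a sufficiently large constant depending on $r$. Put

$$\hat Q^2=\frac1{|I|}\int_I(\hat m_g-\hat m_h)^2dx,\qquad \hat B=\big\{(\hat Q+\tau\sigma_{|I|})^2-\sigma_g^2+\sigma_h^2\big\}_+^{1/2}+C_KLg^\beta .$$

Let $C_n(x)$ be the shortest of the intervals

$$\big[\hat m_h(x)\pm\{\tau\sigma_h+\hat B\log^2n\}\big]$$

over the triples with $x\in I$.

*Theorem 3.* Assume Conditions 1 and 2, and let $m\in\Sigma(\beta,L)$. There are nonrandom sets $G_n\subset\mathcal X$, increasing in $n$, with $|\mathcal X\setminus G_n|\le4/\log n$. For $n\ge1/\eta$ the following hold on an event of probability at least $1-1/n$.

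(a) $m(x)\in C_n(x)$ simultaneously for all $x\in G_n$.

(b) At every $x\in\mathcal X$ at which $m$ has smoothness $\alpha\ge\beta$,

$$|C_n(x)|\le An^{-\gamma/(2\gamma+1)}(\log n)^{5/2}\quad(n\ge n_0),\qquad \gamma=\frac{2\alpha\beta}{\alpha+\beta},$$

where $A$ and $n_0$ are nonrandom and may depend on $m$, $x$, and $\alpha$.

(c) If $\omega(y,h)=O(h^\alpha)$ uniformly for $y$ in a neighborhood of $x$, then $\gamma$ in (b) may be replaced by $\min(\alpha,2\beta)$.

No self-similarity is assumed. Part (c) is a local form of the rate of Cai et al. (2014). One might expect that rate to hold also under pointwise smoothness, at least when the smoothness is present at almost every point. The next theorem shows that it does not.

*Theorem 4.* Assume Conditions 1 and 2. Let $\beta<\alpha\le r+1$, $\gamma'>2\alpha\beta/(\alpha+\beta)$, and $\pi_0>\frac12$. Let $X$ be uniform on $\mathcal X$ and independent of the data. Suppose that $C_n(x)$ are any random intervals such that

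$$\liminf_{n\to\infty}P_m\{m(X)\in C_n(X)\}\ge\pi_0\qquad\text{for each }m\in\Sigma(\beta,L).$$

Then there is an $m\in\Sigma(\beta,L)$, with smoothness $\alpha$ at almost every point, for which

$$\limsup_{n\to\infty}P_m\big\{|C_n(X)|>n^{-\gamma'/(2\gamma'+1)}\big\}\ge\tfrac14(\pi_0-\tfrac12).$$

The hypothesis asks only for average coverage, one curve at a time. By Fatou's lemma it follows from asymptotic coverage at almost every point.

As an example, take $\beta=1$ and $\alpha=2$. Intervals that are valid at a given point, uniformly over the Lipschitz ball, have length of order at least $n^{-1/3}$. The best exponent at almost every point gives $n^{-4/11}$, whereas the ideal estimation error is $O(n^{-2/5})$. Local adaptation therefore shortens confidence intervals by a power of $n$, although by less than it improves estimates.

*Corollary 3.* If $\beta>\frac12$, Theorems 3 and 4 hold with Condition 3 in place of Condition 1, provided that the probability $1-1/n$ is replaced by $1-o(1)$ for each fixed $m$.

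## 5. DISCUSSION

The cost of not knowing the best local bandwidth depends on where a guarantee is required. It is of order $\log n$ at every point, exactly $c(p)\log\log n$ at almost every point, and bounded at all but a small proportion of points. For confidence bands, giving up a null set raises the usable smoothness from $\beta$ to the harmonic mean of $\beta$ and the pointwise smoothness. In both problems the gain comes from pooling information on bias over neighboring points, much as the residual bootstrap pools information on the errors.

The exceptional sets depend on the unknown curve, so nothing is promised about coverage at one prespecified point. The benchmark $R_n(x)$ uses the approximation error over the whole window, which can be larger than the bias at $x$ itself. The proofs use Gaussian errors of known variance and a fixed kernel order. The constant $C$ and the powers of $\log n$ in Section 4 have not been optimized, and no claim is made about numerical performance.

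## APPENDIX: PROOFS

We use Gaussian concentration in the following form (Ledoux 2001). Suppose that a finite functional $F$ of $W$ changes by at most $A\|f\|_2$ when $dW$ is replaced by $dW+f\,dx$. Then $\operatorname{var}F\le A^2$ and $P(|F-EF|>y)\le2\exp(-y^2/2A^2)$. The value of $C$ may change from line to line.

### A.1 Proof of Theorem 1

By continuity of $c(\cdot)$, we can choose $q>p$, $c'>c(q)$, $\delta>0$, and $M$ so that $(1+\delta)2^{1/M}c'\le c$. Constants below depend only on these quantities, $p$, and $r$.

*Step 1: The statistic $T_I$.* We have $nh(\sigma_h^2-\sigma_{|I|}^2)\ge K(0)(1-2^{-1/M})$. Young's convolution inequality therefore shows that each $S_{I,h,u}$, and hence $T_I$, is a Lipschitz functional of the noise with constant $C$.

For pure noise, $ES_{I,h,u}\le\{N\kappa_u(0)\}^{1/2}$. Summing the tail bounds $2\exp\{-(y+\log N+u)^2/C\}$ over $h$ and $u$ gives $ET_I\le C$ in that case. In general, $T_I$ depends only on the data on the concentric interval $3I$ of three times the length. It is unchanged if a polynomial of degree at most $r$ is subtracted from $m$. Writing $t_I=ET_I$, we obtain

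$$P(|T_I-t_I|>y)\le2e^{-y^2/C},\qquad t_I\le C+Cn^{1/2}\inf_P\|m-P\|_{L^2(3I)}.\tag{A.1}$$

Let $\theta_{I,h}(x)=EZ_{I,h}(x)$. Then $ES^2_{I,h,u}=h^{-1}\int_I\kappa_u(\theta_{I,h})\,dx$. Also,

$$(ES_{I,h,u}^2)^{1/2}\le ES_{I,h,u}+C\le\{N\kappa_u(0)\}^{1/2}+D,$$

where $D=t_I+\log N+u+C$. It follows that

$$\frac1h\int_I\{\kappa_u(\theta_{I,h}(x))-\kappa_u(0)\}\,dx\le D^2+2D\{N\kappa_u(0)\}^{1/2}.\tag{A.2}$$

The integrand is nonnegative because $\kappa_u$ is even and convex.

*Step 2: Points of large bias within one interval.* For $x\in I$ define the nonrandom quantity

$$\Gamma_I(x)=\sup_{g\le|I|2^{-t_I/4}}\ \min\Big[\{q\log(|I|/g)\}^{1/2},\ \sigma_g^{-1}\max_{g\le h\le|I|}|m_h(x)-m_{|I|}(x)|\Big],$$

where $g$ and $h$ range over $\mathcal H$. Let $s$ exceed a large constant, and put $N_0=\max(e^{s^2/q},2^{t_I/4})$. If $\Gamma_I(x)>s$, then for some $h<|I|$,

$$|\theta_{I,h}(x)|>s\rho^{1/2},\qquad \rho=\max(1,N_0/N).\tag{A.3}$$

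Let $v$ be the point of $[1,2]$ nearest to $(2/q)^{1/2}$. Checking the three ranges of $q$ gives

$$\frac1{c(q)}=\min\Big(\frac1q,\ \frac1{2q}+\frac{v^2}4\Big)-\frac{(v-1)^2}2.\tag{A.4}$$

Take $u=\lceil vs\rceil$, so that $\kappa_u(0)\le e^{-u^2/2}\le e^{-v^2s^2/2}$. For all $\rho\ge1$,

$$\kappa_u(s\rho^{1/2})-\kappa_u(0)\ge\rho\exp\{-(v-1)^2s^2/2-Cs\}.$$

For $\rho\ge16$ this follows from Jensen's inequality, which gives $\kappa_u(s\rho^{1/2})\ge(s\rho^{1/2}-u)^2\ge s^2\rho/16$. For $\rho<16$ it follows from $\kappa_u(s\rho^{1/2})\ge P\{\xi>(v-1)s+2\}$ and $v^2-(v-1)^2\ge1$.

Put $\bar N=\max(N,N_0)$. Then $h/\rho=|I|/\bar N$ and $D\le C\log\bar N$. By (A.2), the set on which (A.3) holds for a given $h$ has measure at most

$$C|I|\,e^{(v-1)^2s^2/2+Cs}(\log\bar N)^2\big(\bar N^{-1}+\bar N^{-1/2}e^{-v^2s^2/4}\big).$$

Summing over $h$ gives the same expression with $N_0$ in place of $\bar N$ and the logarithm cubed. Using (A.4), we conclude that

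$$|\{x\in I:\Gamma_I(x)>s\}|\le C|I|\,e^{Cs-s^2/c(q)}\min\big(1,\ e^{s^2/q}2^{-t_I/4}\big)^{1/3}.\tag{A.5}$$

*Step 3: Summing over intervals.* Put $\Gamma(x)=\Gamma_{\hat I(x)}(x)$. Call $I$ *active* if its value of the Stage 1 criterion is no larger than that of any interval containing it. Every $\hat I(x)$ is active.

Fix $y\in\mathcal X$ and $t>0$. Let $I'$ be the longest interval that contains $y$ and has $t_{I'}\le t$, if there is one. An active $I\ni y$ with $t_I\le t$ lies in $I'$ and, since $T_I\ge0$, is at most $T_{I'}$ generations below it. The expected number of such $I$ is therefore at most $1+t$. Integration over $y$ gives

$$\sum_{I:\,t_I\le t}|I|\,P(I\text{ is active})\le1+t.$$

Grouping intervals by the integer part of $t_I$ and applying (A.5), we find

$$\int_{\mathcal X}P\{\Gamma(x)>s\}dx\le Ce^{Cs-s^2/c(q)}\sum_{t=0}^\infty(2+t)\min\big(1,e^{s^2/q}2^{-t/4}\big)^{1/3}.$$

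The last sum is $O(s^4)$, so $\int E\exp\{\Gamma(x)^2/c'\}dx\le C$. Let $\bar\Gamma(x)=\{E\Gamma(x)^p\}^{1/p}$. The function $y\mapsto\exp\{\max(y,y_0)^{2/p}/c'\}$ is convex for a large constant $y_0$, so Jensen's inequality yields

$$\int_{\mathcal X}\exp\{\bar\Gamma(x)^2/c'\}dx\le C.\tag{A.6}$$

*Step 4: The error at a point.* Fix $x$, which we suppress, and write $\xi_h=(\hat m_h-m_h)/\sigma_h$. If $a'$ is the point of an interval $J$ nearest to $a$, then for any $z$,

$$|a'-z|\le\max\{|a-z|,\ \operatorname{dist}(z,J)\}.\tag{A.7}$$

Since $m$ is bounded and $\sigma_h\to\infty$ as $h\to0$, the Borel–Cantelli lemma shows that almost surely every bounded set lies in $J_h$ for all small $h$. With (A.7), this shows that Stage 2 terminates.

Fix $g\in\mathcal H$, and put $\omega=\omega(x,g)$ and $b=\max(1,\omega/\sigma_g)$. We prove that

$$|\tilde m-m|\le\sigma_g\Gamma+\Xi,\qquad E\,\Xi^p\le C(b\sigma_g)^p,\tag{A.8}$$

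for a random variable $\Xi\ge0$. We may assume that $\Gamma<\infty$.

Let $I_0\ni x$ satisfy $g/(4b^2)<|I_0|\le g/(2b^2)$, and let $I_1,I_2,\ldots$ be its successive dyadic ancestors. Since $3I_0\subset[x-g,x+g]$, (A.1) gives $t_{I_0}\le C$. Consequently

$$U=T_{I_0}+\sup_{k\ge0}(t_{I_k}-T_{I_k}-k)_+$$

satisfies $P(U>y)\le Ce^{-y^2/C}$. Comparing $\hat I$ with $I_0$ in Stage 1 shows that

$$H\ge|I_0|2^{-U},\qquad\text{and}\qquad t_{\hat I}\le2k+U\ \text{ when }\hat I=I_k.\tag{A.9}$$

For $G\in\mathcal H$ define

$$V_G=\sup_{h\le G}\sigma_h\big[|\xi_h|-\{q\log(G/h)\}^{1/2}\big]_+,\qquad V'=\max_{h\ge g}\sigma_h|\xi_h|.$$

Fix $p'\in(p,q)$. Bounding suprema by sums gives

$$EV_G^{p'}\le C\sigma_G^{p'}\sum_{h\le G}(h/G)^{(q-p')/2}\le C\sigma_G^{p'},\qquad EV'^p\le C\sigma_g^p.$$

Suppose first that $H\le g$. By (1) and (A.7), $|\tilde m-m|\le C\omega+V_H$. Hölder's inequality and (A.9) give, with $G$ running over dyadic lengths,

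$$EV_H^p\le C\sum_G\sigma_G^p\,P\{U\ge\log_2(|I_0|/G)\}^{1-p/p'}\le C\sigma_{|I_0|}^p\le C(b\sigma_g)^p.$$

This proves (A.8) on the event $H\le g$.

Suppose now that $H>g$, and let $A_g$ be the value in Stage 2 just after $J_g$ has been used. By (1) and (A.7), $|\tilde m-m|\le|A_g-m_g|+C\omega+V_g$. It remains to show that

$$|A_g-m_g|\le\sigma_g\{\Gamma+C(b+U^{1/2})\}+V'.\tag{A.10}$$

Let $g_1$ be the largest element of $\mathcal H$ with $H/g_1>\max(e^{\Gamma^2/q},2^{t_{\hat I}/4})$. The definition of $\Gamma$ gives

$$|m_h-m_H|\le\Gamma\sigma_h\quad(h\le g_1),\qquad |m_h-m_H|\le\Gamma\sigma_{g_1}\quad(g_1\le h\le H).$$

For $h\le g_1$ the half-width of $J_h$ exceeds $\Gamma\sigma_h$.

If $g_1\ge(1+\Gamma^2)g$, then $\Gamma\sigma_{g_1}\le\sigma_g$. Hence $\operatorname{dist}(m_H,J_h)\le\sigma_g+V'$ for all $h\in[g,H]$, and (A.7) gives $|A_g-m_H|\le\sigma_g+V'$. Since $|m_g-m_H|\le\Gamma\sigma_g$, (A.10) follows.

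If $g_1<(1+\Gamma^2)g$, we use only $A_g\in J_g$, which gives

$$|A_g-m_g|\le\sigma_g\{q\log(H/g)\}^{1/2}+V'.$$

Here $H/g\le2(1+\Gamma^2)\max(e^{\Gamma^2/q},2^{t_{\hat I}/4})$. When the first term of the maximum is the larger, $q\log(H/g)\le(\Gamma+C)^2$. When the second is the larger, we apply (A.9) with $k\le\log_2(H/g)+2+2\log_2b$ and rearrange to obtain

$$\log_2(H/g)\le4+2\log_2(1+\Gamma^2)+2\log_2b+U/2.$$

Either bound gives (A.10), and (A.8) is proved.

*Step 5: Conclusion.* From (A.8),

$$\mathcal R_p\le(1+\delta)\bar\Gamma^2\sigma_g^2+C\{\sigma_g^2+\omega(x,g)^2\}.$$

For arbitrary $h\in(0,\eta]$, choose $g\in\mathcal H$ with $g\le h<2^{1/M}g$. The theorem follows from (A.6) with $\lambda=(1+\delta)2^{1/M}\bar\Gamma^2$. ∎

### A.2 Proof of Theorem 2

*Part (a).* Let $n_k=\lfloor\exp(k/\log k)\rfloor$ for $k\ge3$. Then $n_{k+1}/n_k\to1$ and $\log\log n_k\sim\log k$. Choose $c_k\downarrow c(p)$ so slowly that the corresponding constants $C_k$ of Theorem 1 are $o(\log k)$.

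For $n_k\le n<n_{k+1}$, add independent noise to the data to bring the noise level to $n_k^{-1/2}$. Then apply the estimator of Theorem 1 with $c=c_k$, and let $\lambda_k$ be its function $\lambda$. The set on which $\lambda_k>c_k(\log k+3\log\log k)$ has measure at most $C_k/(k\log^3k)$, which is summable. Thus $\limsup\lambda_k(x)/\log k\le c(p)$ for almost every $x$. The result follows because

$$\mathcal R_p(x;\tilde m_n)\le\{C_k+\lambda_k(x)\}(n_{k+1}/n_k)R_n(x).$$

*Part (b).* We construct a random curve and show that almost every realization has the required property. We may assume that $c>0$. Choose $p_0<p_1<p$ and $c_0$ with $c<c_0<c(p_0)$. Choose a small power of 2, $\delta$, such that $K_\delta=\min_{|t|\le\delta}K(t)>0$ and

$$(1-\delta)^2(1-2\delta)\{K_\delta/K(0)\}^2c_0>c.\tag{A.11}$$

Let $\phi$ be a Lipschitz function on the line with $|\phi|\le|K|$ and $\phi=K$ on $[-1+\delta,1-\delta]$.

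For large $k$ put $h_k=2^{-\lceil k\log^2k\rceil}$ and $a_k=h_k^{3/4}$, and let $N_k\asymp k^{c_0/p_0}$ be a power of 2. Choose integers $n_k$ so that

$$\mu_k^2:=n_ka_k^2h_k\|\phi\|_2^2=c_0\log k+o(1).$$

Then $\log\log n_k\sim\log k$ and $N_k\asymp\exp(\mu_k^2/p_0)$.

At stage $k$, call the dyadic intervals of length $2h_k$ *slots* and those of length $2h_kN_k$ *cells*. Mark each slot with probability $1/k$ and switch each cell on with probability $\frac12$, all independently. In each marked slot of a cell that is on, place the bump $a_k\phi((y-z)/h_k)$, where $z$ is the center of the slot. Let $m$ be the sum of the bumps over all large $k$.

Stage $k$ is bounded by $Ca_k$ and has Lipschitz constant $Ca_k/h_k$, so $m$ is Hölder of order $\frac34$. On a cell of stage $k$, the sum of all other stages has oscillation at most

$$Ca_kN_k(h_k/h_{k-1})^{1/4}+Ca_{k+1}=o(a_kk^{-j})\qquad\text{for every }j.\tag{A.12}$$

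Call $k$ *favorable* for $x$ if $x$ lies in the middle half of its cell and within $\delta h_k$ of the center of its slot. For large $k$ these events depend on disjoint blocks of binary digits of $x$, and each has measure $\delta/2$ in $[0,1]$. Hence $\sum1/k$, taken over favorable $k$, diverges for almost every $x$.

Fix such an $x\in\mathcal X$, and condition on the marks of all slots containing it. Almost surely, the set $\mathcal K$ of favorable stages at which the slot of $x$ is marked is infinite.

Take a large $k\in\mathcal K$, and condition also on all variables except the switch of the stage-$k$ cell containing $x$ and the other stage-$k$ marks in that cell. Let $m^0$ and $m^1$ be the curves with this cell off and on, and let $m'$ be $m^0$ plus the single bump at $x$. Put $d=m^1(x)-m^0(x)\ge a_kK_\delta$. Using (A.12) and the bandwidths $h_kN_k/2$ and $(1-2\delta)h_k$, respectively, we have

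$$R_{n_k}(x)\le\frac{Ca_k^2}{N_k}\ \text{ for }m^0,\qquad R_{n_k}(x)\le\frac{\{1+o(1)\}K(0)^2a_k^2}{(1-2\delta)\mu_k^2}\ \text{ for }m^1.\tag{A.13}$$

Next we check that the average of $P_{m^1}$ over the other marks is within $o(1)$ of $P_{m'}$ in total variation. This is the calculation of Ingster (1997). Drop the subscript $k$, and put $\epsilon=1/k$, $\Lambda=\exp(\mu\xi-\mu^2/2)$, and $\zeta=\epsilon\exp\{\mu^2/c(p_0)\}$. Since $c_0<c(p_0)$, we have $\zeta\to0$. The two laws differ in $N-1$ independent coordinates, each with likelihood ratio $1+\epsilon(\Lambda-1)$. Their squared Hellinger distance is therefore at most

$$N\,E\min\{\epsilon^2(\Lambda-1)^2,\ \epsilon|\Lambda-1|\}.$$

For $p_0\ge2$ this is at most $2N\epsilon=O(\zeta)$. For $p_0\le\frac12$ it is at most $N\epsilon^2e^{\mu^2}=O(\zeta^2)$. In the remaining range, splitting at $\xi=v\mu$ with $v=(2/p_0)^{1/2}$ bounds it by

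$$2N\epsilon^2e^{\mu^2-(2-v)^2\mu^2/2}+N\epsilon e^{-(v-1)^2\mu^2/2}=O(\zeta^2+\zeta).$$

Now let $F=\{|\tilde m_{n_k}(x)-m^0(x)|>\delta d\}$. There are two cases.

If $P_{m^0}(F)>N_k^{-p_1/2}$, the risk at $m^0$ is at least $\delta^2d^2N_k^{-p_1/p}$. By (A.13), its ratio to the ideal risk is at least a multiple of $N_k^{1-p_1/p}$, which is a positive power of $k$.

Otherwise the Neyman–Pearson lemma gives, with $\Phi$ the normal distribution function,

$$P_{m'}(F)\le\Phi\{\Phi^{-1}(N_k^{-p_1/2})+\mu_k\}\to0,$$

because $p_0<p_1$. The average of $P_{m^1}(F)$ is then $o(1)$. By Markov's inequality, with probability at least $\frac12$ over the other marks, the risk at $m^1$ is at least $\{1-o(1)\}(1-\delta)^2d^2$. By (A.11) and (A.13), its ratio to the ideal risk exceeds $c\log\log n_k$.

All the $o(1)$ terms are uniform in the conditioning. In both cases, therefore, the event

$$B_k=\{\mathcal R_p(x;\tilde m_{n_k})\ge cR_{n_k}(x)\log\log n_k\}$$

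has conditional probability at least $\frac14$. It follows that, for every $i$ and $j$, the event $\bigcup_{k\ge i}B_k$ has probability at least $\frac14$ given the marks at $x$ and the first $j$ stages. Letting $j\to\infty$, Lévy's zero–one law shows that it has probability 1. Thus $B_k$ occurs infinitely often almost surely. Fubini's theorem supplies one curve for which this is true at almost every $x$. ∎

### A.3 Proof of Theorem 3

Write $Q^2=|I|^{-1}\int_I(m_g-m_h)^2dx$, so that $E\hat Q^2=Q^2+\sigma_g^2-\sigma_h^2$. By Young's inequality, $\hat Q$ is Lipschitz in the noise with constant $C\sigma_{|I|}$. There are $O(n\log^2n)$ triples.

Integration by parts bounds $|\hat m_h(x)-m_h(x)|$ by $Cn^{-1/2}h^{-1}$ times the oscillation of $W$ on $[x-h,x+h]$. By the reflection principle, the largest such oscillation exceeds $yh^{1/2}$ with probability at most $Ch^{-1}e^{-y^2/C}$. Hence, for $C_0$ large, with probability at least $1-1/n$ every triple satisfies

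$$|\hat Q-(E\hat Q^2)^{1/2}|\le\tau\sigma_{|I|},\qquad \sup_{x\in\mathcal X}|\hat m_h(x)-m_h(x)|\le\tau\sigma_h.$$

Let $B_{I,h}^2=|I|^{-1}\int_I(m_h-m)^2dx$. By (1), $B_{I,h}\le Q+C_KLg^\beta$. On the event above we therefore have

$$B_{I,h}\le\hat B\le C\{Q+\tau(\sigma_{|I|}\sigma_g)^{1/2}+Lg^\beta\}.\tag{A.14}$$

For (a), define

$$\Psi(x)=\sup\Big\{\frac{|m_h(x)-m(x)|}{j^{3/2}B_{I,h}}:\ x\in I,\ h=2^{-j}\le|I|\Big\},$$

with $0/0=0$. This function does not depend on $n$. For each $j$ there are at most $j$ possible lengths $|I|$, so $\int\Psi^2\le\sum_{j\ge2}j^{-2}\le1$. The sets $G_n=\{\Psi^2\le\frac14\log n\}$ are increasing, and $|\mathcal X\setminus G_n|\le4/\log n$. For $x\in G_n$ and $h\ge1/n$, the bias is at most $B_{I,h}\log^2n$. By (A.14), every candidate interval then contains $m(x)$.

For (b), put $a=n^{-\gamma/(2\gamma+1)}$. Take $|I|=h\asymp a^{1/\alpha}$ and $g\asymp a^{1/\beta}$ with $g<h$. This triple is available for large $n$. We have $Q\le C\omega(x,2h)=O(a)$, $g^\beta=O(a)$, and

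$$\sigma_h\le(\sigma_h\sigma_g)^{1/2}\asymp n^{-1/2}a^{-1/(4\alpha)-1/(4\beta)}=n^{-1/2}a^{-1/(2\gamma)}=a.$$

The bound follows from (A.14).

For (c), put $s=\min(\alpha,2\beta)$ and $a=n^{-s/(2s+1)}$. Fix a small $I\ni x$, and take $h\asymp a^{1/s}$ and $g\asymp a^{1/\beta}$ with $g<h$. Then $Q$, $\sigma_h$, and $g^\beta$ are $O(a)$, and so is $(\sigma_{|I|}\sigma_g)^{1/2}\asymp n^{-1/2}a^{-1/(4\beta)}$. ∎

### A.4 Proof of Theorem 4

Put $\delta=\frac14(\pi_0-\frac12)$ and $\rho_n=n^{-\gamma'/(2\gamma'+1)}$. Define

$$\ell_n(m)=P_m\{|C_n(X)|>\rho_n\},\qquad \chi_n(m)=P_m\{\operatorname{dist}(m(X),C_n(X))\le\rho_n\}.$$

Let $\gamma=2\alpha\beta/(\alpha+\beta)$, fix $\gamma''\in(\gamma,\gamma')$, and put $a=n^{-\gamma''/(2\gamma''+1)}$. Then $\rho_n=o(a)$.

*Lemma.* Let $m^0$ be a bounded curve and $0<\epsilon<1$. For all large $n$ there is an infinitely differentiable $f\in\Sigma(\beta,\epsilon L)$, with $\|f\|_\infty\le a$, that has one of the following properties:

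(i) $\chi_n(m^0+f)\le\pi_0-\delta$.

(ii) $\ell_n(m^0+f)\ge\delta$ and, for $x$ outside a set of measure at most $\epsilon$, $|f(y)|\le\epsilon|y-x|^\alpha$ for all $y$.

*Proof.* We use two priors with matching moments, a device of Lepski, Nemirovski, and Spokoiny (1999). Let $\psi$ be infinitely differentiable and zero outside $(0,1)$, with $0<\psi\le1$ on $(0,1)$. Divide $[0,1]$ into dyadic cells of length $w\asymp a^{1/\alpha}$, and each cell into $N=w/g$ slots of length $g\asymp a^{1/\beta}$.

Each cell draws an independent $\theta$ from a law $\nu$ on $[0,1]$. Each of its slots $[z,z+g)$ receives the bump $\pm a\theta\psi((y-z)/g)$, with an independent fair sign. Let $f$ be the sum of the bumps. Choose the constants in $w$ and $g$ so that $a\le\epsilon w^\alpha$ and every realization lies in $\Sigma(\beta,\epsilon L)$.

Let $\nu_0$ give mass $1-\epsilon/6$ to 0 and spread the rest uniformly on $[0,1]$. Let $\nu_1$ be the $k$-point Gauss quadrature rule for $\nu_0$. This is a probability measure on $k$ points of the open interval $(0,1)$, with the same moments as $\nu_0$ up to order $2k-1$.

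On one cell, let $\Lambda_\theta$ be the likelihood ratio against $m^0$, averaged over the signs. With $\mu^2=na^2g\|\psi\|_2^2$,

$$E_{m^0}\Lambda_\theta\Lambda_{\theta'}=\cosh^N(\mu^2\theta\theta')=\sum_{j\ge0}b_j(\mu^2\theta\theta')^{2j},\qquad 0\le b_j\le N^j.$$

Consequently,

$$E_{m^0}\Big\{\int\Lambda_\theta\,d(\nu_0-\nu_1)\Big\}^2\le\sum_{j\ge k}(N\mu^4)^j.$$

Now $N\mu^4\asymp n^2a^{4+2/\gamma}$ is a negative power of $n$, and the number of cells is polynomial in $n$. For a large fixed $k$, the laws of the data under the two priors are therefore within $o(1)$ in total variation.

Under $\nu_1$, condition on $X$ and on all of $f$ except the sign in the slot containing $X$. The two remaining curves give laws within $\mu=o(1)$ of each other in total variation. Outside an event of probability $o(1)$, their values at $X$ differ by more than $3\rho_n$. An interval of length at most $\rho_n$ cannot then be within $\rho_n$ of both. Hence

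$$E_{\nu_1}\chi_n\le\tfrac12+E_{\nu_1}\ell_n+o(1).$$

If no realization satisfies (i), then $E_{\nu_1}\ell_n\ge3\delta-o(1)$, and so $E_{\nu_0}\ell_n\ge3\delta-o(1)$. Under $\nu_0$, with probability tending to 1, the proportion of cells with $\theta\ne0$ is at most $\epsilon/3$. Some realization has this property together with $\ell_n\ge\delta$. Remove those cells and their neighbors, a set of measure at most $\epsilon$. For any remaining $x$, $f$ vanishes within distance $w$ of $x$, and $a\le\epsilon w^\alpha$ gives (ii). ∎

Apply the lemma repeatedly, taking $\epsilon=2^{-i}$ and $m^0=f_1+\cdots+f_{i-1}$ at step $i$. This gives functions $f_i$ and sample sizes $n_i$. Let the $n_i$ increase so rapidly that

$$\sum_{j>i}\|f_j\|_\infty\le\min(\rho_{n_i},1/n_i).$$

Then $m=\sum f_i$ belongs to $\Sigma(\beta,L)$. At sample size $n_i$, the laws under $m$ and $f_1+\cdots+f_i$ differ by $o(1)$ in total variation.

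If (i) held infinitely often, then $P_m\{m(X)\in C_{n_i}(X)\}\le\pi_0-\delta+o(1)$ along a subsequence, contrary to hypothesis. So (ii) holds for all large $i$, and $\limsup\ell_n(m)\ge\delta$.

By the Borel–Cantelli lemma, for almost every $x$ there is an $i_0$ such that $|\sum_{i>i_0}f_i(y)|\le|y-x|^\alpha$ for all $y$. The first $i_0$ terms are smooth and contribute $O(h^{r+1})$ to $\omega(x,h)$. Thus $m$ has smoothness $\alpha$ at $x$. ∎

### A.5 Proof of Corollaries 2 and 3

We use the comparison of Brown and Low (1996b). Let $\bar m$ equal $m(x_i)$ on $[(i-1)/n,i/n)$. In white noise with drift $\bar m$, the increments over these intervals, multiplied by $n$, are sufficient and have the law of the $Y_i$. Procedures in the two experiments therefore correspond exactly.

Under Condition 3, $n\|\bar m-m\|_2^2\to0$. Every fixed moment of the likelihood ratio between the drifts $m$ and $\bar m$, in either direction, therefore tends to 1. In particular the total variation distance tends to 0, which gives Corollary 3.

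For $p'<p<p''$, Hölder's inequality gives, uniformly in $x$ and the estimator,

$$\{1-o(1)\}\,\mathcal R_{p'}^{\text{white noise}}\le\mathcal R_p^{\text{regression}}\le\{1+o(1)\}\,\mathcal R_{p''}^{\text{white noise}}.$$

Apply Theorem 2(a) with $p''$ and Theorem 2(b) with $p'$, noting that the curve in (b) satisfies Condition 3. Letting $p'$ and $p''$ tend to $p$ proves Corollary 2. ∎
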